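# Secrecy over erasure networks with feedback when the eavesdropper moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemes for secret message transmission over erasure networks with public feedback assume that the eavesdropper stays on the same $k$ edges. We ask what can be sent if she roams, choosing $k$ edges in every slot from the feedback and from what she has overheard. We consider acyclic networks with long packets, relays without private randomness, and an eavesdropper whose erasure probability is positive on every edge. For every such network, the capacity equals the capacity against an eavesdropper who draws her edge sets i.i.d. from an unknown distribution. We compute it exactly for two families of networks, which include identical parallel channels and lines of identical hops. For $k=1$, the smallest possible ratio of roaming to static capacity is $\Theta((1+\rho)e^{-\rho})$. Here $\rho$ bounds the expected number of failed transmissions that a tap on an edge overhears per delivered packet.

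## I. Introduction

Alice sends a message to Bob through an acyclic network of packet erasure channels. Every reception is publicly acknowledged, and Eve taps $k$ edges through erasure channels of her own. Papadopoulos, Czap and Fragouli [1] give linear programs (LPs) for this problem. Their schemes create a key over one set of paths and then send the encrypted message with ARQ over another.

Both steps reward an Eve who moves. She can wait on a key path and change to a message path when the second phase starts. Moreover, ARQ helps secrecy because Eve wastes slots on packets she already has, yet each repetition is announced by a public NACK. We therefore ask: *what is the secret message capacity if Eve can reposition her taps in every slot?*

We assume long packets, deterministic relays, and a positive erasure probability for Eve on every edge. We prove three kinds of results.

- **Moving matters, but adapting does not.** On every network and for every $k$, a code that resists i.i.d. tap positions can be converted, with no loss of rate, into one that resists every adaptive strategy (Theorem 1).
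- **Exact capacities.** We solve chains of hops, each made of identical parallel channels, when the first hop is a bottleneck (Theorem 2). We also solve arbitrary topologies of identical edges with erasure probability at most $1/2$, when there are two edge-disjoint minimum cuts of at least $k$ edges (Theorem 3).
- **The worst possible loss.** For $k=1$ and arbitrary topologies and parameters, moving can shrink the capacity by a factor $(1+\rho)e^{-\rho}$, and by no more, up to an absolute constant (Theorem 4).

Section II discusses earlier work and Section III gives the model. Section IV contains the scheme and the theorems, and Section V evaluates them. The proofs are in the Appendix.

## II. Related Work

For a static Eve, the secret message capacity with erasures and feedback is known for a single channel [2], for the parallel-edge, V and triangle networks [3], and for lines with one or all edges tapped [4]. Schemes for general topologies appear in [1] and [5]. Our key phase and encryption step come from [2]. Our outer bound extends the all-edges bound of [4] to cuts of a general network and to taps that are dependent within a slot.

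Moving eavesdroppers have been studied on error-free networks, where the static benchmark is secure network coding [6]. Shioji, Matsumoto and Uyematsu [7] show that reselecting links breaks a universal secure network code. Cai and Hayashi [8] show that, against linear codes, an adaptive choice of wiretap set is no better than the best fixed choice. Fischer and Parter [9] compile static-secure distributed algorithms into mobile-secure ones, using randomness at every node. These models have no erasures, and hence none of the retransmissions that cause the loss found here.

The proof of Theorem 1 borrows three devices: random permutations from arbitrarily varying channels [10], averaging over time scales from sequence prediction [11], [12], and encoding by inverting a hash function [13].

## III. System Model and Notation

The network is a directed acyclic multigraph $(\mathcal V,\mathcal E)$ in which every node lies on a path from the source $s$ to the destination $d$. In each slot, edge $g$ carries one $L$-bit packet. Its head loses the packet with probability $\delta_g<1$, and a tap on $g$ loses it with probability $\delta_{gE}>0$. All erasures are independent. The legitimate receivers' erasure states become public after each slot.

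Alice has private randomness. Every other node acts as a deterministic function of its past receptions and the public states.

Before slot $i$, Eve chooses a set of at most $k$ edges to tap. Her view $\mathsf V$ consists of her coins, her choices, her receptions and the public states. She is

- *static* if the set never changes;
- *memoryless* if the sets are i.i.d., with a distribution unknown to the code designer;
- *roaming* if each set is an arbitrary function of her view so far.

**Definition.** Rate $R$ is achievable against a class of eavesdroppers if, for every $\epsilon>0$, there is a code with some number of slots $n$ and some packet length $L$ such that the message $W$ is a uniform string of at least $nL(R-\epsilon)$ bits, Bob errs with probability below $\epsilon$, and $I(W;\mathsf V)<\epsilon$ bits for every Eve in the class.

The freedom to choose $L$ is what we mean by long packets. The three capacities satisfy $C_{\rm roam}\le C_{\rm mem}\le C_{\rm stat}$.

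A memoryless Eve taps edge $g$ with some probability $\alpha_g\in[0,1]$, where $\sum_g\alpha_g\le k$. She hears a transmission on $g$ with probability $p_g=\alpha_g(1-\delta_{gE})$. A packet sent over $g$ with ARQ therefore escapes her with probability

$$\gamma_g(\alpha_g)=\sum_{t\ge1}\delta_g^{t-1}(1-\delta_g)(1-p_g)^t=\frac{1-p_g}{1+\rho_g\alpha_g},\qquad \rho_g=\frac{\delta_g(1-\delta_{gE})}{1-\delta_g}.$$

The function $\gamma_g$ is convex and nonincreasing. Flows always refer to the edge capacities $1-\delta_g$.

## IV. Hidden-Schedule Algorithm

*Broad approach.* We first design an inner code that leaves every memoryless Eve uncertain about its message. We then run many copies of it in a secret order and extract the secret message by hashing.

### A. Scheme Description

*Inner codes.* The algorithm accepts any inner code. Ours are built from *trees*. In a tree, Alice sends independent uniform packets, the leaves. Packets cross edges with ARQ and are never duplicated, and a node may replace several packets by their XOR. Bob ends with the XOR of all the leaves, called the root. A single path is the simplest tree.

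A *key path* is a path on whose first edge Alice replaces each erased packet with a fresh one. The packet that gets through escapes Eve on that edge with probability $1-p_g$.

A root is *hidden* if, for some leaf, Eve hears none of the packets that contain that leaf.

*Time windows.* Let the inner code take $n$ steps, and fix integers $D$ and $M$. Divide time into $n^D$ rounds of $DM$ slots. For $0\le\ell\le D$, group the rounds into $n^\ell$ consecutive equal *windows of level $\ell$*. A window $I$ of level $\ell<D$ has subwindows $I_1,\dots,I_n$ of level $\ell+1$, and it owns $Mn^{D-\ell-1}$ copies of the inner code. There are $J=DMn^{D-1}$ copies in total, and they fill the $nJ$ slots.

> **Algorithm: hidden schedule**
>
> 1. In each round, divide the slots uniformly at random among levels $0,\dots,D-1$, giving $M$ slots to each.
> 2. For each window $I$ of level $\ell<D$ and each $t$, draw an independent uniform ordering of the copies owned by $I$. In this order, they execute their step $t$ in the level-$\ell$ slots of $I_t$. A copy uses the whole network during its slot.
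> 3. Alice sends a short check string, with which Bob corrects the wrongly decoded copies.
> 4. The secret message is a random hash of the $J$ inner messages.

Alice draws the schedule and the hash function, and distributes them secretly beforehand. She chooses the inner messages so that they hash to her message.

### B. Discussion

*Why hide the schedule.* A NACK no longer tells Eve what the next slot will carry, because she does not know which copy will use it.

*Why use many levels.* If all copies advanced together, Eve could still treat the key phase and the message phase differently. Here copies advance at $D$ different speeds. Her tap frequencies can vary substantially at only a few of these time scales, so most copies face almost the same tap distribution in all their steps.

*Why moving still helps.* By dividing her time among many edges, Eve rarely hears the same packet twice on one edge. This requires no knowledge of the schedule.

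### C. Analysis

*Adaptivity does not help.*

**Theorem 1.** For every network and every $k$, $C_{\rm roam}=C_{\rm mem}$. Moreover, $C_{\rm roam}\ge R$ whenever, for every $\eta>0$, some code with a uniform message $U$ has error probability at most $\eta$ and satisfies $H(U|\mathsf V)\ge nL(R-\eta)$ for every memoryless Eve.

*Exact capacities.* Consider $N$ groups of edges, where group $j$ has $h_j$ edges with parameters $\delta_j,\delta_{jE}$. Suppose Eve spends $\beta_j$ taps on group $j$ on average. Put

$$c=h_1(1-\delta_1),\qquad p_1=\frac{\beta_1}{h_1}(1-\delta_{1E}),\qquad \gamma_j=\gamma_j(\beta_j/h_j),\qquad \Gamma=\prod_{j\ge2}\gamma_j.$$

Let $\Phi(\beta)$ be the largest $R$ with

$$R\le\Gamma\,[\gamma_1R+(1-p_1)(c-R)],\tag{1}$$

that is,

$$\Phi(\beta)=\frac{c\,(1-p_1)\Gamma}{1+(1-p_1-\gamma_1)\Gamma}.$$

Call $\beta$ *feasible* if $0\le\beta_j\le h_j$ and $\sum_j\beta_j\le k$.

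**Theorem 2.** Let the nodes be $s=0,1,\dots,N=d$, with group $j$ joining node $j-1$ to node $j$. If $h_j(1-\delta_j)\ge c$ for all $j$, then
$$C_{\rm roam}=\min_{\beta\text{ feasible}}\Phi(\beta).$$

**Theorem 3.** Let all edges have the same parameters $\delta\le1/2$ and $\delta_E$, and let a minimum cut have $h\ge k$ edges. Then
$$C_{\rm roam}\ge h(1-\delta)\,\gamma(k/h),$$
with equality if there are two edge-disjoint minimum cuts.

*The worst possible loss.*

**Theorem 4.** Let $k=1$ and $\rho\ge0$. Taking the infimum over all networks with $\rho_g\le\rho$ on every edge,
$$\frac{(1+\rho)e^{-\rho}}{360}\;\le\;\inf\frac{C_{\rm roam}}{C_{\rm stat}}\;\le\;(1+\rho)e^{-\rho}.$$

### D. Extensions

Three extensions remain open. Theorem 1 is a reduction, and we have no formula for $C_{\rm mem}$ on general networks. Its proof needs long packets, and we do not know whether it holds for a fixed $L$. Finally, we do not know the analogue of Theorem 4 for $k>1$.

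## V. Evaluation

The following values come from the formulas, with $k=1$.

- *Moving already hurts on two parallel channels.* For $\delta=\delta_E=1/2$, the LP of [1] gives $9/13\approx0.692$, the static capacity [3]. Theorem 2 gives $C_{\rm roam}=15/23\approx0.652$.
- *On good lines it costs nothing.* A line of $N\ge2$ identical hops has $C_{\rm stat}=(1-\delta)\gamma(1)$, by [4, Theorem 5] and (8) below. For $\delta\le1/2$, Theorem 3 gives the same value for $C_{\rm roam}$.
- *The threshold $1/2$ is sharp.* Let $\delta>1/2$ and $1/(2\delta)\le\delta_E<1$. Then $-\ln\gamma$ is strictly concave by (7) below. For $N\ge3$ we get $C_{\rm roam}\le(1-\delta)\gamma(1/2)^2<C_{\rm stat}$.
- *On long lossy lines the loss is exponential.* In the same range,
$$\lim_{N\to\infty}C_{\rm roam}=(1-\delta)\,e^{-(1-\delta_E)/(1-\delta)}.$$
The upper bound spreads $\beta$ evenly over hops $2,\dots,N$. The lower bound follows from $\Phi\ge c\prod_j\gamma_j$ and concavity. For $\delta=0.9$ and $\delta_E=0.6$, the capacity falls from $0.0130$ to $0.0018$.

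## Appendix

We give: A) the proof of Theorem 1; B) the rate of tree codes; C) an outer bound; D) the proofs of Theorems 2 and 3; E) the proof of Theorem 4.

### A. Security of the hidden schedule

The second claim of Theorem 1 implies the first, so we prove the second. Below, "type" means empirical distribution.

**Lemma 1.** Let $m$ colored items be revealed in uniformly random order. An adversary labels each item before it is revealed; given her information, it is uniform among the remaining items. Colors and labels come from fixed finite sets. For every $\xi>0$, with probability $1-e^{-\Omega(m)}$, the joint type of color and label is within $\xi$ in $\ell_1$ of the product of its marginals.

*Proof.* Fix $\xi'>0$. By Hoeffding's inequality for sampling without replacement and a union bound, the color type of the remaining items stays within $\xi'$ of the initial type while at least $\xi'm$ items remain. By Azuma's inequality, the count of a pair $(x,a)$ is within $\xi'm$ of
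$$\sum_i\mathbf 1\{\text{label}_i=a\}\Pr\{\text{color}_i=x\mid\text{past}\}.$$
Both statements fail with probability $e^{-\Omega(m)}$. Take $\xi'$ small. ∎

Fix $\eta<1/8$ and an inner code as in the theorem, with a $b$-bit message. Put $Q=nL(R-\eta)$. Given the public states, Bob has at most $2^{|\mathcal E|nL}$ possible observations, so $b\le|\mathcal E|nL+1$.

Let $\omega$ collect the inner message, Alice's randomness, and all erasure states of one run. There are finitely many deterministic encoders, so we may take $\omega$ to have finite support. Let $\mathcal A$ be the family of allowed tap sets. For a fixed sequence $a\in\mathcal A^n$, let $\mathsf V_a$ be the resulting view, and define
$$\iota(\omega,a)=-\log_2\Pr\{U=U(\omega)\mid \mathsf V_a=\mathsf V_a(\omega)\}\in[0,\iota_{\max}].$$
The hypothesis says that $\iota$ has mean at least $Q$ under $P_\omega\times\mu^{\otimes n}$, for every distribution $\mu$ on $\mathcal A$.

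For now, assume that the nodes already share the schedule and the hash function. We strengthen Eve by telling her, after each slot, which copy used it. Copy $z$ has realization $\omega_z$ and experiences a tap sequence $a_z$. The $\omega_z$ are i.i.d. and independent of the schedule. We let $M\to\infty$ with $D$ fixed. All estimates are uniform over Eve's strategies.

*Step 1: each window sees a product distribution.* Let $\mu_I$ be the type of Eve's choices during window $I$. Apply Lemma 1 in each round, with the levels as colors. It shows that the type of her choices on the level-$\ell$ slots of $I_t$ is close to $\mu_{I_t}$.

Next apply it to the copies owned by $I$ as they are served in $I_t$. The color of a copy is $\omega_z$ together with its first $t-1$ tap sets, and this is fixed before $I_t$ begins. The type of the $\omega_z$ is close to $P_\omega$ by Hoeffding's inequality. Induction on $t$ now gives the following for any fixed $\xi>0$. With probability $1-e^{-\Omega(M)}$, for every $I$, the type of $(\omega_z,a_z)$ over its copies is within $\xi$ of
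$$P_\omega\times\mu_{I_1}\times\dots\times\mu_{I_n}.$$

*Step 2: in most windows the factors almost agree.* Fix Eve's realized choices. Pick a uniform round, and let $I^{(\ell)}$ be its window of level $\ell$. Then $\mu_{I^{(\ell)}}$ is a martingale in $\ell$ with values in the probability simplex, so
$$\sum_{\ell<D}\mathbb E\|\mu_{I^{(\ell+1)}}-\mu_{I^{(\ell)}}\|_2^2\le1.$$
All levels own equally many copies. By Cauchy–Schwarz, the owner $I$ of a uniformly chosen copy satisfies
$$\mathbb E\sum_t\|\mu_{I_t}-\mu_I\|_1\le n\sqrt{|\mathcal A|/D}.$$
The sum on the left bounds the $\ell_1$ distance between $\mu_{I_1}\times\dots\times\mu_{I_n}$ and $\mu_I^{\otimes n}$. Choose $D$ and $\xi$ with $\iota_{\max}(\xi+n\sqrt{|\mathcal A|/D})\le\eta$. Then, with probability $1-e^{-\Omega(M)}$,

$$\sum_z\iota(\omega_z,a_z)\ge J(Q-\eta).\tag{2}$$

*Step 3: Eve's posterior.* Fix her coins. A view consistent with her strategy occurs exactly when the schedule takes a specified value and each $\mathsf V_{a_z}(\omega_z)$ takes a specified value, with the $a_z$ read from that view. These events are independent. Hence her posterior on $\mathbf U=(U_1,\dots,U_J)$ is a product over the copies, and the left side of (2) equals $-\log_2P(\mathbf U|\mathsf V)$.

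*Step 4: correction and hashing.* With probability $1-e^{-\Omega(M)}$, Bob decodes at most $2\eta J$ copies wrongly. Greedily color the values of $\mathbf U$ so that distinct values differing in at most $4\eta J$ copies get different colors. The color $T$ lets Bob recover $\mathbf U$. It has
$$r=\lceil J(H_2(4\eta)+4\eta b)\rceil$$
bits, where $H_2$ is the binary entropy. Alice sends it with ARQ along one path in $O(r/L)$ slots, with failure probability $e^{-\Omega(M)}$. The constant in this slot count depends only on the network.

Let $\theta$ be a uniform nonzero element of $\mathbb F_{2^{Jb}}$. Let $W$ be the first $w=\lfloor J(Q-2\eta)-r\rfloor$ bits of $\theta\mathbf U$. Alice encodes $W$ by appending uniform bits and dividing by $\theta$, so $\mathbf U$ is uniform and independent of $\theta$.

This hash family is two-universal. We use the leftover hash lemma in the following form (see [14]). If $\Pr\{P(\mathbf U|\mathsf V)>2^{-\kappa}\}\le q$ and $T$ has $r$ bits, then $(W,\mathsf V,T,\theta)$ is within total variation $2q+2^{(w+r-\kappa)/2}$ of the distribution in which $W$ is uniform and independent of the rest. By (2), this distance is $e^{-\Omega(M)}$. Since $w=O(M)$, continuity of entropy gives $I(W;\mathsf V,T,\theta)=e^{-\Omega(M)}$.

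*Step 5: distributing the seed.* The schedule and $\theta$ form a seed of $O(M\log M)$ bits. Use packets of $M^2L$ bits, and run $M^2$ instances of the above side by side, with the same seed and independent messages and encoder randomness.

When analyzing one instance, give Eve the inner messages and encoder randomness of all the others. These are independent of that instance and of the seed, so they act as coins. From them she can simulate the other instances causally, and with $\theta$ they determine the other messages. By the chain rule, the total leakage is at most $M^2e^{-\Omega(M)}$. The error probability obeys the same bound.

The seed now fits in one packet. Alice splits it into $\lceil\sqrt M\rceil$ uniform additive shares and sends each with ARQ down a spanning tree rooted at $s$. We allow $O(\sqrt M)$ slots for this and abort if they do not suffice.

Even if all edges are tapped, each share independently goes unheard with probability at least $\prod_g(1-\delta_g)\delta_{gE}>0$. So, except on an event of probability $e^{-\Omega(\sqrt M)}$ determined by the erasure states, all shares arrive and one is unheard. Eve's observations in this phase are then independent of the seed and the messages, and again act as coins. The exceptional event adds at most $O(M^3)e^{-\Omega(\sqrt M)}$ bits of leakage.

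The rate is
$$\frac{w}{L\,(nJ+O(r/L)+O(\sqrt M))},\qquad\text{where}\quad \frac r{nLJ}\le H_2(4\eta)+4\eta(|\mathcal E|+1)+o(1).$$
Letting $M\to\infty$ and then $\eta\to0$ gives $R$. ∎

### B. The rate of tree codes

Consider finitely many phases that share the time. Each uses finitely many kinds of trees or key paths, at rates that respect the edge capacities. Key paths come first. Let $R$ be the overall rate of trees, excluding key paths. Let $X(\alpha)$ be the overall rate of hidden roots, including key paths. It is computed as if the edge crossings escaped Eve independently, with the probabilities given in Sections III and IV-A.

**Lemma 2.** $C_{\rm roam}\ge\min\{R,\min_\alpha X(\alpha)\}$.

*Proof.* Run a phase in frames of $F+\lceil F^{2/3}\rceil$ slots. If a kind of tree has rate $x$ in the phase, start $\lfloor Fx\rfloor$ such trees in each of the first $F$ frames. Each tree performs one edge crossing per frame, in a causal order, and each edge serves its crossings one after another. Key paths are handled in the same way. The phase takes $(1+o(1))F^2$ slots. Choose $F$ in each phase to match its share of the $n$ slots.

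By a Chernoff bound, some frame overruns with probability $o(1)$, in which case we abort. For the secrecy analysis we instead let the frame run on, which only gives Eve more.

No two transmissions of one tree share a slot. Against a memoryless Eve, the crossings of a tree therefore do escape independently. Frames are independent and each tree spans $O(1)$ of them. Thus the number $\tilde X$ of hidden roots has mean $nX(\alpha)+o(n)$ and variance $O(n^{3/2})$, uniformly over Eve.

Let $K$ be the vector of packets delivered on key paths. Let the message $U$ consist of $m=nR+o(n)$ packets. Alice sets the vector of tree roots to $U+BK$, where $B$ is a Cauchy matrix over $\mathbb F_{2^L}$ and $L$ is large. All roots, including $K$, are then independent and uniform.

Condition on the erasure states and tap positions. Each hidden root contains a leaf that occurs in nothing Eve has heard. So the hidden roots are jointly uniform given her view and the other roots. The message is the image of the roots under $[I\;B]$, and any $m$ columns of this matrix are independent. Hence
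$$H(U|\mathsf V)\ge L\,\mathbb E\min\{m,\tilde X\}\ge nL\,(\min\{R,X(\alpha)\}-o(1)).$$
Theorem 1 completes the proof. ∎

### C. Outer bound

**Lemma 3.** Let $\mathcal V_1\subset\dots\subset\mathcal V_N$ contain $s$ but not $d$. Suppose that the sets $E_j$ of edges leaving $\mathcal V_j$ are disjoint, and that $E_j$ consists of $h_j$ edges with parameters $\delta_j,\delta_{jE}$. Then $C_{\rm roam}\le\Phi(\beta)$ for every feasible $\beta$.

*Proof.* In every slot, Eve lays half-open intervals of lengths $\beta_1,\dots,\beta_N$ end to end and overlays the integers with a fresh uniform shift. Interval $j$ contains $\lfloor\beta_j\rfloor$ or $\lceil\beta_j\rceil$ points, with mean $\beta_j$, and there are at most $k$ points in total. She taps that many edges of $E_j$, chosen uniformly.

*One slot.* Fix $j$ and drop it from the notation. Let $A$ and $B$ be the sets of edges of $E_j$ on which Eve and the legitimate receivers get the packet, and let $p=\Pr\{g\in A\}$. Let $f$ be a monotone submodular function with $f(\emptyset)=0$, and write $f(g|K)=f(K\cup g)-f(K)$. We claim that

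$$\mathbb Ef(A\cup B)-\mathbb Ef(A)\le\gamma\,\mathbb Ef(A\cup B)\le(1-p)\,\mathbb Ef(B).\tag{3}$$

This is trivial for $p=0$. Otherwise, submodularity gives
$$\mathbb Ef(A\cup B)-\mathbb Ef(A)\le(1-\delta)(1-p)\sum_g\mathbb E[f(g|A)\mid g\notin A],$$
$$\mathbb Ef(A)\ge p\sum_g\mathbb E[f(g|A\setminus g)\mid g\in A].$$

If $g$ is tapped, at most $\lfloor\beta\rfloor$ other edges of $E_j$ are tapped. If it is not, at least $\lfloor\beta\rfloor$ are. In both cases they are uniform given their number. So $A$ given $g\notin A$ stochastically contains $A\setminus g$ given $g\in A$, and the first sum is at most the second. Since $\gamma=(1-\delta)(1-p)/(p+(1-\delta)(1-p))$, the first inequality of (3) follows.

For the second, put $\Sigma=\sum_g\mathbb Ef(g|B\setminus g)$. Independence of the erasures gives $\mathbb Ef(A\cup B)-\mathbb Ef(B)\le p\delta\Sigma$ and $\mathbb Ef(B)\ge(1-\delta)\Sigma$. Finally, $1+p\delta/(1-\delta)=(1-p)/\gamma$.

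*Across the cuts.* Measure entropy in packets, and condition throughout on all erasure states and tap positions. Let $Y_j$ and $Z_j$ be the legitimate receptions and Eve's receptions on $E_j$, and let $Z=(Z_1,\dots,Z_N)$. Superscripts denote histories.

For $l>j$, the tails of $E_l$ lie outside $\mathcal V_j$, because the cuts are nested and disjoint. Since relays are deterministic, everything sent on $E_l$ up to slot $i$ is a function of $Y_j^{i-1}$.

For $K\subseteq E_j$, let $f_{ji}(K)$ be the entropy of the slot-$i$ inputs on $K$ given $Y_j^{i-1},Z^{i-1}$. These variables are independent of the erasures and taps of slot $i$. Define
$$x_j=\sum_i\mathbb Ef_{ji}(A),\qquad u_j=\sum_i\mathbb Ef_{ji}(A\cup B).$$
We have the identity
$$H(Y_j^i|Z^i)-H(Y_j^{i-1}|Z^{i-1})=H(Y_{ji}|Y_j^{i-1}Z^i)-I(Z_{1i}\dots Z_{Ni};Y_j^{i-1}|Z^{i-1}).$$
The first term on the right is at most $\mathbb Ef_{ji}(A\cup B)-\mathbb Ef_{ji}(A)$. By the functional dependence just noted, the mutual information is at least
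$$H(Z_{j+1,i}\dots Z_{Ni}|Z^{i-1})=\sum_{l>j}H(Z_{li}|Z_{l+1,i}\dots Z_{Ni},Z^{i-1})\ge\sum_{l>j}\mathbb Ef_{li}(A).$$

Let the message have $m$ packets. Here $o(n)$ denotes a term whose ratio to $n$ vanishes with $\epsilon$, uniformly in $n$ and $L$. Bob's decision is a function of $Y_j^n$. Secrecy, Fano's inequality and summation over $i$ therefore give, for some $m'=m-o(n)$ and all $j$,

$$D_j:=m'+\sum_{l>j}x_l\le u_j-x_j.\tag{4}$$

By (3), $(1-\gamma_j)(u_j-x_j)\le\gamma_jx_j$. Together with (4), this yields $D_j\le\gamma_j(D_j+x_j)=\gamma_jD_{j-1}$ for $j\ge2$. Hence

$$m'=D_N\le\Gamma D_1\le\Gamma\gamma_1u_1.\tag{5}$$

*The first cut.* Eve's past receptions on later cuts are functions of $Y_1^{i-1}$, so
$$u_1=H(Y_1^nZ_1^n)\le m+H(Y_1^nZ_1^n|W).$$
Apply the second inequality of (3) in each slot, conditioning on $W,Y_1^{i-1},Z_1^{i-1}$. With Fano's inequality, this gives

$$\gamma_1H(Y_1^nZ_1^n|W)\le(1-p_1)H(Y_1^n|W)\le(1-p_1)(nc-m)+o(n).\tag{6}$$

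By (5) and (6), $m/n$ satisfies (1) up to a vanishing term. ∎

### D. Optimality for the two families

*Proof of Theorem 2.* The converse is Lemma 3. For achievability, put $R=\min\Phi\le\Phi(0)=c$. Use key paths for a fraction $1-R/c$ of the time and ordinary paths for the rest. In both phases, spread rate $c$ evenly over all $h_1\cdots h_N$ paths. This is feasible because $c/h_j\le1-\delta_j$.

Given $\alpha$, let $\beta_j$ be its sum over hop $j$. By convexity, the average ARQ escape probability on hop $j$ is at least $\gamma_j(\beta_j/h_j)$. Therefore
$$X(\alpha)\ge\Gamma[\gamma_1R+(1-p_1)(c-R)]\ge R,$$
and Lemma 2 applies. ∎

*Proof of Theorem 3.* Put $\varphi=-\ln\gamma$ and $p=\alpha(1-\delta_E)$. Then

$$\varphi''(\alpha)=(1-\delta_E)^2\left[\frac1{(1-p)^2}-\frac{\delta^2}{(1-\delta(1-p))^2}\right].\tag{7}$$

The bracket has the sign of $1/2-\delta(1-p)$. So $\varphi$ is convex when $\delta\le1/2$.

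Send rate $1-\delta$ on each of $h$ edge-disjoint paths. Suppose $\alpha$ sums to $\beta$ on one path. A convex function on a polytope is maximized at a vertex, so the escape probability of that path is at least
$$\psi(\beta)=\gamma(1)^{\lfloor\beta\rfloor}\gamma(\beta-\lfloor\beta\rfloor).$$
The function $\psi$ is nonincreasing, and convex between integers. At an integer its slope changes from $-\psi\varphi'(1)$ to $-\psi\varphi'(0)$, which is no smaller. Thus $\psi$ is convex. Jensen's inequality gives $X(\alpha)\ge h(1-\delta)\gamma(k/h)$, and Lemma 2 applies.

Now suppose two vertex sets define edge-disjoint minimum cuts. By submodularity, their intersection and union also define minimum cuts. These are edge-disjoint, since an edge leaving both would lie in both original cuts. Lemma 3 with $\beta=(0,k)$ gives the matching bound. ∎

### E. The worst possible loss

*Upper bound.* The case $\rho=0$ is trivial. For $\rho>0$, take a line of $N$ identical hops with $\delta_E<1$ and $\delta=\rho/(\rho+1-\delta_E)$, so that $\rho_g=\rho$. By [4, Theorem 5], the rate $(1-\delta)\gamma(1)$ is achievable against a static Eve. Lemma 3, with $\beta_1=0$ and the other $\beta_j$ equal, gives
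$$\frac{C_{\rm roam}}{C_{\rm stat}}\le\frac{\gamma(\frac1{N-1})^{N-1}}{\gamma(1)}\;\xrightarrow{N\to\infty}\;(1+\rho)e^{-\rho}\,\frac{e^{-(1-\delta_E)}}{\delta_E}.$$
Let $\delta_E\to1$.

*Lower bound.* Put $R=C_{\rm stat}$, which is positive by Lemma 2 applied to one path. Let $\Lambda(v)$ be the maximum flow from $s$ to $v$, with $\Lambda(s)=\infty$. Let $F_g$ be the maximum $s$–$d$ flow without edge $g$. Fix a topological order of the nodes.

*Step 1: what static security forces.* The cut-set bound gives $R\le\Lambda(d)$. For $g=(u,v)$ we claim that

$$R-F_g\le\delta_{gE}\min\Big\{1-\delta_g,\ \frac{\Lambda(u)}{1+\rho_g}\Big\}.\tag{8}$$

Place Eve on $g$ and use the conventions of Appendix C. A minimum cut of the network without $g$ gives $m\le nF_g+H(Y_g^n|Z_g^n)+o(n)$. Let $a\le n$ be the sum over $i$ of the entropy of the slot-$i$ input on $g$ given $Y_g^{i-1},Z_g^{i-1}$. The chain rule gives
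$$H(Y_g^n|Z_g^n)\le(1-\delta_g)\delta_{gE}\,a,\qquad (1-\delta_g\delta_{gE})\,a=H(Y_g^nZ_g^n)\le n\Lambda(u).$$
The last inequality holds because, for $u\ne s$, the transmissions of $u$ are determined by the receptions across any $s$–$u$ cut. Since $1-\delta_g\delta_{gE}=(1-\delta_g)(1+\rho_g)$, this proves (8).

Call an edge or node *critical* if deleting it leaves a maximum $s$–$d$ flow below $R/4$. We count $s$ and $d$ as critical. A maximum flow sends more than $3R/4$ through each critical edge or node, so any two critical edges lie on a common path.

The ends of a critical edge $g=(u,v)$ are critical. Since $\Lambda(v)\ge\min\{1-\delta_g,\Lambda(u)\}$, inequality (8) gives

$$\delta_{gE}\Lambda(v)\ge\tfrac34R,\qquad \Lambda(u)\ge\tfrac34(1+\rho_g)R.\tag{9}$$

*Step 2: scheme A, a spread flow.* Cap the capacity of every noncritical edge at $R/8$. Every cut retains capacity at least $R/4$. This is clear if it contains a critical edge or two edges whose capacity was reduced. Otherwise, remove its reduced edge, or any edge if none was reduced. That edge is noncritical, so the remaining edges have capacity at least $R/4$.

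Scheme A sends packets along the paths of a flow of value $R/4$ in the capped network. Each noncritical edge carries at most half of this flow.

*Step 3: scheme B, trees that narrow.* Let $s=v_0,\dots,v_t=d$ be the critical nodes in topological order. Fix $l\ge1$. Then $\Lambda(v_l)\ge3R/4$, and either $v_l=d$ or $v_l$ can send $3R/4$ to $d$.

In a maximum $s$–$v_l$ flow, the paths that avoid a given earlier critical node carry less than $R/4$. Otherwise, extending them to $d$ would contradict its criticality. So for every $1\le j\le l$, there is a flow from $v_{j-1}$ to $v_j$ of value
$$\Lambda(v_l)-R/2\ge\Lambda(v_l)/3.$$
By the topological order, flows for different $j$ use disjoint edges.

Let $b_j\ge1$ be the largest power of two not exceeding $\frac4{3R}\max_{l\ge j}\Lambda(v_l)$, and put $b_{t+1}=1$. The $b_j$ are nonincreasing. A tree of scheme B carries $b_j$ packets from $v_{j-1}$ to $v_j$, and $v_j$ XORs them in groups of size $b_j/b_{j+1}$. If routes are chosen in proportion to the flows just found, these trees can run at total rate $R/4$.

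Fix $\alpha$. Let $G^-(v)$ and $G^+(v)$ be the minima of $\prod_g\gamma_g(\alpha_g)$ over $s$–$v$ paths and over $v$–$d$ paths. Choose one leaf behind each of the $b_j$ packets reaching $v_j$. Their routes to $v_j$ involve distinct crossings, so at least one arrives unheard with probability at least
$$1-(1-G^-(v_j))^{b_j}\ge\tfrac12\min\{1,b_jG^-(v_j)\}.$$
The rest of its route is then unheard with probability at least $G^+(v_j)$. Since $b_j\ge2\Lambda(v_j)/(3R)$, every critical node $v\ne s$ gives

$$X_B(\alpha)\ge\tfrac1{12}\min\{R,\ \Lambda(v)G^-(v)\}\,G^+(v).\tag{10}$$

*Step 4: one of the two schemes does well.* Recall that $\sum_g\alpha_g\le1$. Whenever $\alpha_g\le1/2$,
$$\gamma_g(\alpha_g)\ge\frac{4^{-\alpha_g}}{1+\rho_g\alpha_g}\ge4^{-\alpha_g}e^{-\rho_g\alpha_g}.$$

*Case 1: some edge $g^*=(u,v)$ has $\alpha_{g^*}>1/2$.* The product of $\gamma_g(\alpha_g)$ over all other edges is at least $e^{-\rho/2}/2$.

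If $g^*$ is noncritical, rate $R/8$ of scheme A avoids it, so $X_A\ge Re^{-\rho/2}/16$.

If $g^*$ is critical, use $\gamma_{g^*}\ge\delta_{g^*E}/(1+\rho)$, the first part of (9), and (10) at $v$. Paths into $v$ and out of $v$ share no edges, so
$$X_B\ge\frac{Re^{-\rho/2}}{32(1+\rho)}.$$

*Case 2: all $\alpha_g\le1/2$.* Let $g^*=(u,v)$ be the last critical edge with $\rho_{g^*}>\rho/2$. Call an edge *early* if its head is $u$ or precedes $u$. Any two critical edges share a path, so every other critical edge with $\rho_g>\rho/2$ is early. Let $\beta$ be the sum of $\alpha$ over early edges. If there is no such $g^*$, no edge is early and $\beta=0$.

If $\beta\ge1/2$, then $u\ne s$, and
$$G^-(u)\ge(4e^\rho)^{-\beta},\qquad G^+(u)\ge(4e^\rho)^{-(1-\beta)},\qquad \Lambda(u)\ge\tfrac38(1+\rho)R,$$
the last by (9). Inequality (10) at $u$ gives
$$X_B\ge\tfrac R{48}\min\{e^{-\rho/2},\ \tfrac38(1+\rho)e^{-\rho}\}=\tfrac R{128}(1+\rho)e^{-\rho}.$$

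If $\beta<1/2$, draw a path $P$ from the flow of scheme A. An edge other than $g^*$ that is not early either has $\rho_g\le\rho/2$ or lies on $P$ with probability at most $1/2$. Hence
$$\mathbb E\sum_{g\in P\setminus g^*}\rho_g\alpha_g\le\rho\beta+\tfrac\rho2(1-\beta)\le\tfrac34\rho,$$
and Jensen's inequality gives
$$X_A\ge\frac{Re^{-3\rho/4}}{16(1+\rho)}.$$

For all $\rho\ge0$ we have $(1+\rho)^2e^{-\rho/2}\le3.6$ and $(1+\rho)^2e^{-\rho/4}\le11.2$. So in every case
$$\max\{X_A,X_B\}\ge\frac{R(1+\rho)e^{-\rho}}{180}.$$
Run each scheme for half of the time. Lemma 2 gives $C_{\rm roam}\ge R(1+\rho)e^{-\rho}/360$. ∎
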